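# On the Convergence of Trust-Region Methods with Shape-Changing Norms: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Burdakov, Gong, Yuan and Zikrin state that the gradients generated by their trust-region method tend to zero if the objective is bounded below and both its Hessian and the model Hessians are bounded. We give a short, self-contained proof for every admissible positive step-acceptance threshold. It rests on one observation: the squared gradient norm minus a fixed multiple of the objective value never decreases along the iterations. The gradient norms therefore have a limit, and the classical analysis of their possible oscillations is unnecessary. The original statement also admits the threshold zero. In that case we prove that the lower limit of the gradient norms is zero, and we show by an L-BFGS example that the stated conclusion is false.

**Keywords:** Unconstrained Optimization; Trust Region Methods; Shape-Changing Norm; Global Convergence.

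**Mathematics Subject Classification:** 90C30, 90C53, 65K05.

## 1 Introduction

Let $f$ be a smooth function. For solving the problem

$$\min_{x\in R^n} f(x),$$

a trust-region method computes its trial step at $x_k$ from the subproblem

$$\min_{\|s\|_k\le\Delta_k}\; q_k(s)\equiv g_k^Ts+\tfrac12 s^TB_ks. \tag{1}$$

Here $g_k=\nabla f(x_k)$, the matrix $B_k$ is symmetric, and the norm $\|\cdot\|_k$ may depend on $k$. We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces.

Burdakov, Gong, Yuan and Zikrin [1] introduced two norms that make (1) easy to solve for limited memory matrices. Their main theorem [1, Theorem 4] asserts that the resulting method yields $\|g_k\|\to0$. They prove it by verifying the hypotheses of Theorem 6.4.6 of Conn, Gould and Toint [2], which contains all the convergence analysis.

The classical analysis has two stages. The first goes back to Powell [7] and gives $\liminf\|g_k\|=0$. In its usual form, it bounds the radii from below and distinguishes between finitely and infinitely many successful iterations. The second stage excludes oscillations of $\|g_k\|$. In the approach of Thomas [10], followed in [2], one selects two interlacing subsequences, with large and small gradients, and sums the step lengths between them. In the approach of Shultz, Schnabel and Byrd [9], followed in [6, Theorem 4.6], one surrounds an iterate by a ball in which the gradient stays large and sums the decreases of $f$ until the ball is left. These are the simplest proofs known to us. The recent unified treatment by Rieussec and Bastin [8, Theorem 2.4] also relies on them for the second stage.

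Concise analyses are available when the radius is tied to the gradient norm [3], but this changes the algorithm. Potential functions are also a familiar tool. They combine $f$ with the radius in complexity analysis [4], and with the squared gradient norm in the study of gradient methods [5].

Our aim is to replace the second stage by an inequality for a single iteration,

$$\|g_k\|^2-\|g_{k+1}\|^2\le C\,\bigl(f(x_k)-f(x_{k+1})\bigr).$$

It shows at once that $\|g_k\|$ has a limit. We are not aware of an earlier use of it for this purpose. For the first stage we keep Powell's idea and condense it into one recursion for the radii. The resulting proof selects no subsequences or exit times and forms no sums over blocks of iterations. It needs neither an explicit lower bound on the radii nor a separate case of finitely many successful steps.

One correction to the statement is unavoidable. The algorithm in [1] allows an acceptance threshold $\tau_1\ge0$, whereas the theorem quoted from [2] requires a positive one. Yuan [11] discovered that a zero threshold can destroy the convergence of the gradients. We show that this happens for the algorithm of [1] itself. Thus [1, Theorem 4] is false for $\tau_1=0$, and we prove it for all other admissible values of $\tau_1$, with no further assumption.

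Sections 2 and 3 recall the norms and the algorithm. Section 4 contains the whole convergence proof. The counterexample for $\tau_1=0$ is given in Section 5, and Section 6 concludes.

## 2 Shape-changing norms

Let $P=[P_\parallel\ P_\perp]$ be an orthogonal matrix of eigenvectors of $B_k$, split into two blocks. In [1], $\|\cdot\|_k$ is one of the norms

$$\|s\|_{P,\infty}=\max\bigl(\|P_\parallel^Ts\|_\infty,\|P_\perp^Ts\|\bigr),\qquad \|s\|_{P,2}=\max\bigl(\|P_\parallel^Ts\|,\|P_\perp^Ts\|\bigr). \tag{2}$$

Both lie between $\|P^Ts\|_\infty$ and $\|P^Ts\|=\|s\|$. Hence

$$\|s\|_k\le\|s\|\le\sqrt n\,\|s\|_k. \tag{3}$$

The convergence proof uses no other property of them.

## 3 Algorithm

A step $s_k$ solves (1) with *sufficient accuracy* if $\|s_k\|_k\le\Delta_k$ and

$$q_k(s_k)\le-c\,\|g_k\|^2\min\left(\frac1{\|B_k\|},\frac{\Delta_k}{\|g_k\|_k}\right), \tag{4}$$

where $c\in(0,1)$ does not depend on $k$. We put $1/0=\infty$ and read the right-hand side as zero if $g_k=0$. The method of [1], with its stopping test suppressed, is as follows.

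---

**Algorithm 1**

Given are $x_0$, $\Delta_0>0$, $B_0=\delta_0I$ with $\delta_0>0$, and parameters

$$0\le\tau_1<\tau_2<0.5<\tau_3<1,\qquad 0<c_1<c_2\le0.5<c_3<1<c_4.$$

For $k=0,1,2,\ldots$

1. Solve (1) with sufficient accuracy, and set $\rho_k=\bigl(f(x_k+s_k)-f(x_k)\bigr)/q_k(s_k)$.
2. If $\rho_k\ge\tau_1$, accept the step: set $x_{k+1}=x_k+s_k$ and update the matrix. Otherwise keep the point and the matrix.
3. Set

$$\Delta_{k+1}=\begin{cases}\min(c_1\Delta_k,\;c_2\|s_k\|_k),&\text{if }\rho_k<\tau_2,\\ c_4\Delta_k,&\text{if }\rho_k\ge\tau_3\text{ and }\|s_k\|_k\ge c_3\Delta_k,\\ \Delta_k,&\text{otherwise.}\end{cases}$$

---

By (4), the ratio $\rho_k$ can be undefined only at a stationary point. As in [1], we consider infinite runs. In such a run $q_k(s_k)<0$ for all $k$, so that $s_k\ne0$ and all the radii are positive.

Condition (4) is part of the algorithm. For completeness, we recall the standard Cauchy step calculation showing that the subproblem solvers of [1] satisfy it (cf. [1, Lemma 2]). We drop the index $k$, suppose that $g\neq0$, and denote the minimum in (4) by $t$. The step $-tg$ is feasible, and $t\|B\|\le1$ gives $q(-tg)\le-t\|g\|^2/2$. An exact solution therefore satisfies (4) with $c=1/2$.

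For the norm $\|\cdot\|_{P,2}$, an inexact solver is also allowed. The subproblem splits into two Euclidean ones, with gradients $g_\parallel=P_\parallel^Tg$ and $g_\perp=P_\perp^Tg$, both of norm at most $\Delta/t$. The first has a Hessian $\Lambda$ with $\|\Lambda\|\le\|B\|$. It is solved with a model decrease of at least

$$c_0\|g_\parallel\|\min\bigl(\|g_\parallel\|/\|\Lambda\|,\Delta\bigr)\ge c_0t\|g_\parallel\|^2$$

for a fixed $c_0\in(0,1)$. The second is solved exactly, which as above gives a decrease of at least $t\|g_\perp\|^2/2$. Adding the two yields (4) with $c=\min(c_0,1/2)$.

## 4 Convergence Analysis

We use the following assumption.

**(A)** *The function $f$ is differentiable and bounded below. For some $L>0$, its gradient is $L$-Lipschitz on $R^n$ and $\|B_k\|\le L$ for all $k$.*

In [1, Theorem 4], $f$ is twice continuously differentiable and bounded below, and $\|\nabla^2f(x)\|$ and $\|B_k\|$ are uniformly bounded. This implies (A), with $L$ the larger of the two bounds.

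Denote $f_k=f(x_k)$, $\gamma_k=\|g_k\|$ and $p_k=-q_k(s_k)$. The sequence $f_k$ is nonincreasing and bounded below, so it converges. From (3) and (4) we have

$$\|s_k\|\le\sqrt n\,\Delta_k,\qquad p_k\ge c\,\gamma_k\min(\gamma_k/L,\Delta_k). \tag{5}$$

**Lemma 1** *Let (A) hold, let $\tau_1>0$, and set $C=2\sqrt n\,L/(c\tau_1)$. Then the sequence $\gamma_k^2-Cf_k$ is nondecreasing.*

*Proof.* A rejected step changes neither term. For an accepted step,

$$\gamma_k-\gamma_{k+1}\le\min(\gamma_k,L\|s_k\|)\le\sqrt n\,L\min(\gamma_k/L,\Delta_k).$$

Then (5) and $\tau_1p_k\le f_k-f_{k+1}$ give

$$\gamma_k^2-\gamma_{k+1}^2\le2\gamma_k(\gamma_k-\gamma_{k+1})\le\frac{2\sqrt n\,L}{c}\,p_k\le C(f_k-f_{k+1}).\qquad\square$$

**Theorem 2** *Let $\{x_k\}$ be an infinite sequence generated by Algorithm 1 with either of the norms (2), and let (A) hold. Then*

$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0. \tag{6}$$

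*If $\tau_1>0$, then*

$$\lim_{k\to\infty}\|\nabla f(x_k)\|=0. \tag{7}$$

*Proof.* If $\tau_1>0$, Lemma 1 and the convergence of $f_k$ show that $\gamma_k$ has a limit in $[0,\infty]$. It is therefore enough to prove (6) for $\tau_1\ge0$.

Suppose that $\gamma_k\ge\varepsilon>0$ for all large $k$. If $\rho_k\ge\tau_2$ for such a $k$, the step is accepted, and (5) gives

$$f_k-f_{k+1}\ge\tau_2c\,\varepsilon\min(\varepsilon/L,\Delta_k).$$

The left-hand side tends to zero, so this minimum must equal $\Delta_k$ when $k$ is large. If instead $\rho_k<\tau_2$, then $\Delta_{k+1}\le c_1\Delta_k$. Hence, for all large $k$,

$$\Delta_{k+1}\le c_1\Delta_k+\frac{c_4}{\tau_2c\,\varepsilon}\,(f_k-f_{k+1}).$$

Since $c_1<1$ and the last term tends to zero, $\Delta_k\to0$.

Now (5) gives $p_k\ge c\,\varepsilon\Delta_k$ for all large $k$. By Taylor's formula and (A),

$$|\rho_k-1|=\frac{\bigl|f(x_k+s_k)-f_k-g_k^Ts_k-\frac12s_k^TB_ks_k\bigr|}{p_k}\le\frac{L\|s_k\|^2}{p_k}\le\frac{nL}{c\,\varepsilon}\,\Delta_k\to0.$$

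Thus $\rho_k\ge\tau_2$ from some iteration on, and the positive radii never decrease again. This contradicts $\Delta_k\to0$. $\square$

Lemma 1 can be viewed as a one-step counterpart of the argument in [6, 9]. There, a lower bound on $f_k-\lim_jf_j$ in terms of $\gamma_k$ is obtained by following the iterates out of a ball, which requires (6) to be known first. Lemma 1 involves only two consecutive iterates and depends on neither (6) nor the radius update.

## 5 A counterexample for L-BFGS with zero threshold

This section is not needed for Theorem 2. It shows that the condition $\tau_1>0$ in (7) cannot be removed. The phenomenon is due to Yuan [11], whose iterates cycle near three points. Our example is fitted to the radius rule and the matrices of [1], and its iterates tend to infinity.

We take the parameter values of [1, Section 9]:

$$\delta_0=1,\quad\tau_1=0,\quad\tau_2=\tfrac14,\quad\tau_3=\tfrac34,\quad c_1=\tfrac14,\quad c_2=\tfrac12,\quad c_3=0.8,\quad c_4=2. \tag{8}$$

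Let $n=1$ and $y_k=g_{k+1}-g_k$. Both norms (2) equal $|s|$. After an accepted step, L-BFGS stores the pair $\{s_k,y_k\}$ if $s_ky_k>0$, and the secant equation then gives $B_{k+1}=y_k/s_k$ for any memory size. Otherwise the pair is discarded and $B_{k+1}=B_k$. If $g_k<0<B_k$, the exact solution of (1) is $s_k=\min(\Delta_k,-g_k/B_k)$.

**Proposition 3** *There is a twice continuously differentiable $f:R\to R$, bounded below and with bounded $f''$, that has the following property. Algorithm 1 with the parameters (8), $x_0=3$, $\Delta_0=1$, L-BFGS updates and exact subproblem solutions generates an infinite sequence with $0<B_k<2$ for all $k$ and $|f'(x_{4j})|>1$ for all $j$.*

*Proof.* Set $z_0=3$ and

$$b_j=1+e^{-z_j}-e^{-z_j-1},\qquad t_j=e^{-z_j-1}/b_j,\qquad z_{j+1}=z_j+\tfrac74+t_j.$$

Then $1<b_j<2$ and $0<t_j<e^{-4}$. Let $h(x)=e^{-x}$ for $x\ge0$ and $h(x)=1-x+x^2/2$ for $x<0$. Define

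$$f(x)=h(x)+\sum_{j\ge0}\varphi(x-z_j),\qquad\varphi(x)=-x\,\bigl(\max(0,1-16x^2)\bigr)^3.$$

The terms of the sum are translates of one $C^2$ function and have disjoint supports $[z_j-\frac14,z_j+\frac14]$. So $f$ has the required smoothness and bounds. It coincides with $h$ outside these intervals, and

$$f(z_j)=h(z_j),\qquad f'(z_j)=-1-e^{-z_j}.$$

We prove by induction that

$$x_{4j}=z_j,\qquad\Delta_{4j}=1,\qquad0<B_{4j}\le1. \tag{9}$$

This holds for $j=0$. Assume it for some $j$.

*Iteration $k=4j$.* Here $s_k=1$ and $p_k=1+e^{-z_j}-B_k/2>1/2$. The actual decrease $e^{-z_j}-e^{-z_j-1}$ lies in $(0,1/8)$, so $0<\rho_k<1/4$. The step is accepted, $\Delta_{k+1}=1/4$ and $B_{k+1}=b_j$.

*Iteration $k=4j+1$.* Here $x_k=z_j+1$, $s_k=t_j<c_3\Delta_k$ and $p_k=e^{-x_k}t_j/2$. The actual decrease is $e^{-x_k}(1-e^{-t_j})\ge p_k$. The step is accepted and the radius remains $1/4$.

*Iterations $k=4j+2$ and $k=4j+3$.* The following argument applies to each in turn. The preceding step had length at most $1/4$ and lay in the region where $f=h$. By the mean value theorem, $B_k=e^{-\xi}$ for some $\xi\in(x_k-\frac14,x_k)$. Hence $-g_k/B_k>e^{-1/4}>1/2\ge\Delta_k$, and $s_k=\Delta_k$.

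Moreover, $f=h$ at both ends of this step, $g_k=h'(x_k)$, and $h''\le B_k$ on $[x_k,\infty)$. It follows that $f(x_k+s_k)-f_k\le q_k(s_k)$, that is, $\rho_k\ge1$. The step is accepted and the radius is doubled.

These two steps have lengths $1/4$ and $1/2$. They lead to $z_{j+1}-\frac12$ and then to $z_{j+1}$, and they restore the radius $1$. Finally,

$$y_{4j+3}=-1-e^{-z_{j+1}}+e^{-z_{j+1}+1/2}<0.$$

The last pair is therefore discarded, and $B_{4j+4}=B_{4j+3}\in(0,1)$. This proves (9) for $j+1$. All the values $B_k$ encountered lie in $(0,2)$, and $|f'(z_j)|>1$. $\square$

The example carries over to any dimension by letting the objective depend only on the first coordinate. All gradients, steps and stored pairs then lie on the first axis, and the iterations are the same. The example does not affect finite termination: by (6), a stopping test $\|g_k\|\le\epsilon$ with $\epsilon>0$ is eventually met even when $\tau_1=0$.

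## 6 Conclusions

For a positive acceptance threshold, the convergence theorem of [1] follows from the monotonicity of $\|g_k\|^2-Cf(x_k)$ and one recursion for the radii. The norms enter only through (3), so the proof also covers the Euclidean trust region. For the threshold zero, the same assumptions give $\liminf\|g_k\|=0$, but they do not give $\|g_k\|\to0$, even with L-BFGS matrices and exactly solved subproblems.

## References

[1] Burdakov, O., Gong, L., Yuan, Y., Zikrin, S.: On efficiently combining limited memory and trust-region techniques. Preprint, whose numbering is used here. Journal version: Math. Program. Comput. **9**, 101–134 (2017)

[2] Conn, A.R., Gould, N.I.M., Toint, P.L.: Trust-Region Methods. SIAM, Philadelphia (2000)

[3] Curtis, F.E., Lubberts, Z., Robinson, D.P.: Concise complexity analyses for trust-region methods. arXiv:1802.07843 (2018)

[4] Curtis, F.E., Scheinberg, K.: Adaptive stochastic optimization: A framework for analyzing stochastic optimization algorithms. IEEE Signal Process. Mag. **37**(5), 32–42 (2020)

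[5] Diakonikolas, J., Wang, P.: Potential function-based framework for making the gradients small in convex and min-max optimization. arXiv:2101.12101 (2021)

[6] Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)

[7] Powell, M.J.D.: Convergence properties of a class of minimization algorithms. In: Mangasarian, O.L., Meyer, R.R., Robinson, S.M. (eds.) Nonlinear Programming 2, pp. 1–27. Academic Press, New York (1975)

[8] Rieussec, J., Bastin, F.: Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202 (2026)

[9] Shultz, G.A., Schnabel, R.B., Byrd, R.H.: A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties. SIAM J. Numer. Anal. **22**(1), 47–67 (1985)

[10] Thomas, S.W.: Sequential estimation techniques for quasi-Newton algorithms. Ph.D. thesis, Cornell University (1975)

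[11] Yuan, Y.: An example of non-convergence of trust region algorithms. In: Yuan, Y. (ed.) Advances in Nonlinear Programming, pp. 205–215. Kluwer, Dordrecht (1998)
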